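\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\sT}{\mathcal{T}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sV}{\mathcal{V}}
\newcommand{\sL}{\mathcal{L}}
\newcommand{\sh}{\mathtt{sharp}}
\newcommand{\nec}{\mathtt{nec}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

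\title{Optimal convex regularization of a union of subspaces:\\ construction, approximation and undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A convex regularizer for a low-dimensional model can be rated by the largest restricted isometry (RIP) constant under which it recovers the whole model. Traonmilin, Gribonval and Vaiter asked whether a best regularizer exists and how to construct it from the model. We answer both questions for their sharp and necessary RIP compliance measures, for unions of subspaces spanning $\bR^n$. For every such model, we construct a family of seminorms that determines the optimal constant and contains an optimal regularizer whenever there is one and this constant is positive. For finite unions of rational subspaces, we give an algorithm, with no bound on its running time, that returns a polyhedral norm within any prescribed distance of the optimal constant. Our main result is that the exact problem is undecidable. For each rational $\delta\in(0,1)$, no algorithm can tell whether a finite union of rational subspaces has a convex regularizer that succeeds for all operators with RIP constant less than $\delta$, even when the dimension and the number of subspaces are bounded in terms of $\delta$. Moreover, some finite unions have no optimal regularizer, and others have optimal regularizers none of which is semialgebraic.

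\medskip\noindent\emph{Keywords:} inverse problems, convex regularization, unions of subspaces, restricted isometry property, products of matrices, undecidability.
\end{abstract}

\section{Introduction}

Let $\sH=\bR^n$, $n\ge2$, with its Euclidean structure. An unknown $x_0\in\sH$ is observed through
\begin{equation}
y=Mx_0,
\end{equation}
where the linear operator $M$ has a nontrivial kernel. The prior information is that $x_0$ lies in a \emph{model} $\Sigma$. In this article, a model is a finite or infinite union of subspaces that spans $\sH$. Sparse vectors and low-rank matrices are the standard examples. The unknown is estimated by
\begin{equation}\label{eq:min}
x^*\in\arg\min_{Mx=y}R(x),
\end{equation}
where $R$ belongs to the class $\sC$ of finite, convex and coercive functions on $\sH$. The regularizer $R$ may depend on $\Sigma$ but not on $M$.

Guarantees for \eqref{eq:min} often take the following form: if $M$ has the restricted isometry property (RIP) on $\Sigma-\Sigma$ with a constant less than $\delta$, then $x^*=x_0$ for all $x_0\in\Sigma$. Traonmilin, Gribonval and Vaiter \cite{TGV} proposed to use the largest such $\delta$, denoted $\delta^{\sh}_\Sigma(R)$, as a \emph{compliance measure} between $R$ and $\Sigma$, and to call $R$ optimal if it maximizes this measure over $\sC$. They also considered more explicit bounds $\delta^{\mathtt{suff}}_\Sigma\le\delta^{\sh}_\Sigma\le\delta^{\nec}_\Sigma$. They proved that the $\ell^1$-norm maximizes both bounds for sparse vectors, and that the nuclear norm does so for symmetric low-rank matrices.

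Those proofs start from a known candidate. The long-term goal stated in \cite[Sections 4 and 5]{TGV} is to obtain the optimal regularizer from the model alone, and the existence of an optimum is left open there. This is the question of the present article: \textbf{does every model have a best convex regularizer, and can it be computed?}

\subsection{Related works}

\paragraph{Guarantees for a given regularizer.}
For the $\ell^1$-norm, the best RIP constant valid for all sparsities is $1/\sqrt2$ \cite{DG,CZ}. A sufficient constant for an arbitrary pair $(\Sigma,R)$ is given in \cite{TG}. Bounds for Gaussian measurements are known for atomic norms \cite{CRPW}, including norms adapted to unions of subspaces \cite{RRN}. In these works the regularizer is fixed in advance.

\paragraph{Optimization of the regularizer.}
Compliance measures were developed in \cite{TVG,TGV}. Beyond sparse and low-rank models, their maximization is carried out in \cite{TGV} within families of norms with two weights. Other criteria have been studied when the unknown is random, such as likelihood \cite{LOSC,LOS} and asymptotic estimation error \cite{CM,TYR}. We know of no earlier work that determines the optimal RIP compliance of a general model, or that asks whether it is computable.

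\paragraph{Computational barriers.}
Computing RIP constants for sparse vectors is NP-hard \cite{TP}. There are also impossibility results for solving given convex programs from inexact input \cite{BHV}. Our obstruction is of a different nature. The input is exact and rational, and the compliance of any given polyhedral norm can be computed exactly. The difficulty comes only from the quantifier over all convex regularizers.

\paragraph{Products of matrices.}
The products of a finite family of matrices are bounded if and only if some norm is increased by none of the matrices \cite{RS}. Our construction in Section~\ref{sec:construction} is modelled on the construction of such a norm. The role of seminorms and of irreducibility is also familiar from the theory of the joint spectral radius \cite{Jungers}. Blondel and Tsitsiklis \cite{BT} deduced the undecidability of product boundedness from that of probabilistic automata, and Blondel and Canterini \cite{BC} obtained it in fixed dimension. We use their reduction from automata to matrices. We also borrow from \cite{BT} the idea of deducing, from undecidability, that certificates of a given type cannot always exist. The new step is the passage from matrices to recovery under the RIP.

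\subsection{Contributions}

We write $\Delta^{\sh}(\Sigma)$ and $\Delta^{\nec}(\Sigma)$ for the suprema of $\delta^{\sh}_\Sigma$ and $\delta^{\nec}_\Sigma$ over $\sC$. All results hold for both measures.

\begin{itemize}
\item In \textbf{Section~\ref{sec:construction}}, we associate to every model and every $\delta\in(0,1]$ a seminorm $p_\delta$, defined by an iteration of convex hulls. The optimal compliance is at least $\delta$ if and only if $p_\delta\neq0$. Some regularizer reaches $\delta$ if and only if $p_\delta$ is a norm, and then $p_\delta$ reaches it. As a by-product, the $\ell^1$-norm maximizes $\delta^{\sh}_\Sigma$ for each sparsity and dimension, which was left open in \cite[Section 3.4]{TGV}.

\item In \textbf{Section~\ref{sec:approx}}, we show that for a finite union of subspaces, polyhedral norms approach the optimal compliance. If the subspaces are rational, the optimal compliance and a nearly optimal norm can be computed to any accuracy.

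\item In \textbf{Section~\ref{sec:undec}}, we encode any finite family of nonnegative rational matrices into a finite union of rational subspaces. It follows that the existence of a convex regularizer with a prescribed rational RIP threshold is undecidable. It also follows that an optimal regularizer need not exist, and that when one exists it need not be representable by a linear or semidefinite program of any size.
\end{itemize}

The models of Section~\ref{sec:undec} are built for the purpose and have large dimension. Table~\ref{tab} summarizes the results.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
Question (for $\delta^{\sh}_\Sigma$ and $\delta^{\nec}_\Sigma$) & Models & Answer\\
\hline
Description of the optimum from $\Sigma$ & all models & Theorem~\ref{th:construction}\\
Approximation by polyhedral norms & finite unions & yes, Theorem~\ref{th:approx}\\
Computation to accuracy $\epsilon$ & finite rational unions & yes, Theorem~\ref{th:approx}\\
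Exact comparison with a given $\delta$ & finite rational unions & undecidable, Theorem~\ref{th:main}\\
Existence of a maximizer & finite rational unions & can fail, Corollary~\ref{cor:nomax}\\
Semialgebraic maximizer, given existence & finite rational unions & can fail, Corollary~\ref{cor:nosa}\\
\hline
\end{tabular}
\caption{Summary of the results.}\label{tab}
\end{table}

\subsection{Notations}

The Euclidean norm and the associated operator norm are denoted $\|\cdot\|$. The closed unit ball is $B(1)$ and the unit sphere is $S(1)$. The orthogonal projections onto a subspace $V$ and onto the line spanned by $z\ne0$ are $P_V$ and $\Pi_z$. Elements of $\Sigma-\Sigma$ are called \emph{secants}. A subspace or polyhedral cone is \emph{rational} if it is generated by finitely many rational vectors, and it is given to an algorithm by such vectors. A \emph{finite rational model} is a model that is a finite union of rational subspaces. Inequalities between vectors and the absolute value $|u|$ are understood entrywise. The symbol $\bullet$ stands for either $\sh$ or $\nec$.

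\section{Optimal regularizer for an arbitrary model}\label{sec:construction}

\subsection{Compliance measures and forbidden directions}

We use the definitions of \cite{TGV}. The descent cone of $R$ on $\Sigma$ is
\[
\sT_R(\Sigma):=\{\lambda z:\ \lambda\in\bR,\ R(x+z)\le R(x)\text{ for some }x\in\Sigma\}.
\]
Every $x_0\in\Sigma$ is the unique solution of \eqref{eq:min} if and only if $\ker M\cap\sT_R(\Sigma)=\{0\}$. We set
\[
\gamma_\Sigma(M):=\frac{\sup_{u\in(\Sigma-\Sigma)\cap S(1)}\|Mu\|^2}{\inf_{u\in(\Sigma-\Sigma)\cap S(1)}\|Mu\|^2},
\qquad
\delta_\Sigma(M):=\frac{\gamma_\Sigma(M)-1}{\gamma_\Sigma(M)+1},
\]
with $\delta_\Sigma(M)=1$ if the infimum vanishes. Thus $\delta_\Sigma(M)$ is the RIP constant of the best rescaling of $M$. This is the normalization under which compliances are computed in \cite[Sections 3.1 and 3.2]{TGV}. Only the quadratic form $\|M\cdot\|^2$ matters, so we may always take for $M$ a real $n\times n$ matrix.

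\begin{definition}[RIP compliance measures.]
For $z\neq0$, let $\varphi^{\sh}(z):=\inf_{M:\,Mz=0}\delta_\Sigma(M)$ and $\varphi^{\nec}(z):=\delta_\Sigma(I-\Pi_z)$. The \textbf{compliance} of $R$ and the \textbf{optimal compliance} of $\Sigma$ are
\[
\delta^\bullet_\Sigma(R):=\inf_{z\in\sT_R(\Sigma)\setminus\{0\}}\varphi^\bullet(z),
\qquad
\Delta^\bullet(\Sigma):=\sup_{R\in\sC}\delta^\bullet_\Sigma(R).
\]
The set of \textbf{forbidden directions} at level $\delta\in(0,1]$ is $Z^\bullet_\delta:=\{z\ne0:\varphi^\bullet(z)<\delta\}$.
\end{definition}

The inequality $\delta^{\sh}_\Sigma(R)\ge\delta$ says exactly that \eqref{eq:min} recovers all of $\Sigma$ whenever $\delta_\Sigma(M)<\delta$. The sets $Z^{\nec}_\delta\subset Z^{\sh}_\delta$ are invariant under multiplication by nonzero scalars. Hence
\begin{equation}\label{eq:forbidden}
\delta^\bullet_\Sigma(R)\ge\delta
\iff
R(x)<R(x+z)\quad\text{for all }x\in\Sigma,\ z\in Z^\bullet_\delta.
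\end{equation}

\begin{lemma}[Forbidden directions form an open set.]\label{lem:open}
The set $Z^\bullet_\delta$ is open. For $0<\delta'<\delta$, there is $\rho>0$ such that $z+w\in Z^\bullet_\delta$ whenever $z\in Z^\bullet_{\delta'}$ and $\|w\|\le\rho\|z\|$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:construction}.
\end{proof}

We will mostly work with the non-strict form of \eqref{eq:forbidden}.

\begin{definition}[Compliant function.]
A function $q$ is \textbf{compliant with a set $Z$} on $\Sigma$ if $q(x)\le q(x+z)$ for all $x\in\Sigma$ and $z\in Z$.
\end{definition}

\subsection{Construction}

If $x+z$ lies in a sublevel set of a compliant function, then so does $x$. We close a convex set under this rule. Fix $\bullet$ and $\delta\in(0,1]$, and define
\begin{equation}\label{eq:hull}
K^0_\delta:=\conv(\Sigma\cap B(1)),\qquad
K^{j+1}_\delta:=\conv\Big(K^j_\delta\cup\{x\in\Sigma:\ x+z\in K^j_\delta\text{ for some }z\in Z^\bullet_\delta\}\Big).
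\end{equation}
The union $K_\delta:=\bigcup_jK^j_\delta$ is a symmetric convex neighborhood of $0$. Its gauge $p_\delta(v):=\inf\{\lambda>0:v\in\lambda K_\delta\}$ is therefore a seminorm.

\begin{theorem}[Construction of an optimal regularizer.]\label{th:construction}
Let $\Sigma$ be a model and $\delta\in(0,1]$. The seminorm $p_\delta$ is compliant with $Z^\bullet_\delta$ on $\Sigma$. Moreover:
\begin{enumerate}
\item The following are equivalent: some $R\in\sC$ satisfies $\delta^\bullet_\Sigma(R)\ge\delta$; some norm is compliant with $Z^\bullet_\delta$; $p_\delta$ is a norm. In this case $\delta^\bullet_\Sigma(p_\delta)\ge\delta$.
\item The following are equivalent: $\Delta^\bullet(\Sigma)\ge\delta$; some nonzero seminorm is compliant with $Z^\bullet_\delta$; $p_\delta\ne0$. In this case, for each $0<\delta'<\delta$ there is $\sigma>0$ such that
\begin{equation}\label{eq:slope}
p_\delta(x+z)\ge p_\delta(x)+\sigma\|z\|\qquad(x\in\Sigma,\ z\in Z^\bullet_{\delta'}),
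\end{equation}
and $\delta^\bullet_\Sigma(p_\delta+\theta\|\cdot\|)\ge\delta'$ for $0<\theta<\sigma$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:construction}.
\end{proof}

If $\Delta:=\Delta^\bullet(\Sigma)$ is zero, all regularizers are optimal. Otherwise $\Delta$ is the largest $\delta$ with $K_\delta\ne\sH$, and the compliance of $p_\Delta+\theta\|\cdot\|$ tends to $\Delta$ as $\theta\to0$. An optimal regularizer then exists if and only if $K_\Delta$ is bounded, in which case $p_\Delta$ is one.

\subsection{A first consequence: sparse and low-rank recovery}

The construction inherits every orthogonal symmetry of the model. This settles the classical cases without any formula for $\delta^{\sh}_\Sigma$.

\begin{corollary}[Optimality of the $\ell^1$-norm and of the nuclear norm.]\label{cor:l1}
Let $k\ge1$. For the $k$-sparse vectors of $\bR^n$, $k\le n$, the $\ell^1$-norm maximizes $\delta^\bullet_\Sigma$ over $\sC$. For the matrices of rank at most $k$ in $\bR^{n_1\times n_2}$, $k\le\min(n_1,n_2)$, so does the nuclear norm.
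\end{corollary}
\begin{proof}
Suppose that some $R\in\sC$ has compliance $\delta>0$. Then $p_\delta$ has compliance at least $\delta$, and it is invariant under signed permutations. It suffices to show $\sT_{\|\cdot\|_1}(\Sigma)\subset\sT_{p_\delta}(\Sigma)$.

Let $z$ be in the first set, with $\|z\|_\infty=1$. If $S$ indexes $k$ largest entries of $|z|$, then $\|z_{S^c}\|_1\le\|z_S\|_1$. Let $x$ vanish outside $S$ and satisfy $x_i=\pm1$, $x_iz_i\le0$ on $S$. Then $\|x+z\|_\infty\le1$ and $\|x+z\|_1\le k$. Hence $x+z$ is a convex combination of signed permutations of $x$, and $p_\delta(x+z)\le p_\delta(x)$.

For matrices, $p_\delta$ is invariant under left and right orthogonal multiplication, so we may take $z$ diagonal. Mirsky's inequality $\|x+z\|_*\ge\sum_i|\sigma_i(x)-\sigma_i(z)|$ \cite{Mirsky} shows that the singular values of a descent direction of the nuclear norm satisfy the inequality $\|z_{S^c}\|_1\le\|z_S\|_1$. The argument above then applies to diagonal matrices.
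\end{proof}

\section{Approximation for finite unions of subspaces}\label{sec:approx}

The iteration \eqref{eq:hull} is infinite, and a uniform approximation of $p_\delta$ need not have a similar compliance, because $z$ in \eqref{eq:forbidden} can be much shorter than $x$. The next lemma gives an approximation that respects the behavior of the regularizer near all intersections of subspaces.

Fix a set $Z\subset\sH$. Let $B$ be a nonempty compact convex set, with support function $h_B$, and let $\sV$ be a finite, possibly empty, family of subspaces. We say that $B$ has \emph{slope} $\sigma\in\bR$ on $\sV$ if
\[
h_B(v+z)\ge h_B(v)+\sigma\|z\|\qquad(v\in V\in\sV,\ z\in Z).
\]

\begin{lemma}[Polytopes nearly preserve the slope.]\label{lem:polytope}
If $B$ has slope $\sigma$ on $\sV$ and $\theta>0$, there is a polytope $Q$ with slope $\sigma-\theta$ on $\sV$ such that $B\subset Q\subset(B+\theta B(1))\cap\aff(B)$.
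\end{lemma}
\begin{proof}
See Appendix~\ref{app:approx}.
\end{proof}

\begin{theorem}[Computation of nearly optimal regularizers.]\label{th:approx}
If the model $\Sigma$ is a finite union of subspaces, then $\Delta^\bullet(\Sigma)$ is the supremum of $\delta^\bullet_\Sigma$ over polyhedral norms. There is an algorithm that, given a finite rational model and a rational $\epsilon>0$, returns a rational $\delta$ and a polyhedral norm $R$ with algebraic coefficients such that
\[
\delta\le\delta^\bullet_\Sigma(R)\le\Delta^\bullet(\Sigma)\le\delta+\epsilon.
\]
\end{theorem}
\begin{proof}
Let $0<\delta<\Delta^\bullet(\Sigma)$ and $Z=Z^\bullet_\delta$. By \eqref{eq:slope}, there is a norm $h_B$ such that $B$ has a positive slope on the subspaces of $\Sigma$. Lemma~\ref{lem:polytope} gives a polytope $Q\supset B$ with positive slope. Since $\Sigma$ and $Z$ are symmetric, the polyhedral norm $v\mapsto h_Q(v)+h_Q(-v)$ satisfies \eqref{eq:forbidden}.

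Now let $\Sigma$ be rational. For a rational $\delta\in(0,1)$ and an integer $j$, consider the statements
\begin{itemize}
\item[$(\mathrm L_{\delta,j})$] some norm of the form $\max_{i\le j}|\ip{y_i}{\cdot}|$ has compliance at least $\delta$;
\item[$(\mathrm U_{\delta,j})$] $2K^0_\delta\subset K^j_\delta$.
\end{itemize}
Both are first-order statements over the reals (for the second, use Carath\'eodory's theorem), so both are decidable by Fact~\ref{fact:tarski}.

The first statement implies $\Delta^\bullet(\Sigma)\ge\delta$, and it holds for some $j$ if $\Delta^\bullet(\Sigma)>\delta$. The step in \eqref{eq:hull} preserves inclusions and commutes with dilations, so the second statement implies $2^lK^0_\delta\subset K^{lj}_\delta$ for all $l$, and hence $K_\delta=\sH$. Conversely, if $K_\delta=\sH$, some $K^j_\delta$ contains the vertices of a cube containing $2K^0_\delta$. By Theorem~\ref{th:construction}, $(\mathrm U_{\delta,j})$ thus holds for some $j$ if and only if $\Delta^\bullet(\Sigma)<\delta$.

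The algorithm starts from the bounds $0$ and $1$ and from $R=\|\cdot\|_\infty$. It runs through all pairs $(\delta,j)$, updating the bounds and the witness $R$, until the bounds differ by at most $\epsilon$.
\end{proof}

\section{Can the optimum be determined exactly? An undecidability result}\label{sec:undec}

By \eqref{eq:forbidden}, each forbidden direction imposes inequalities on the regularizer. We proceed in two steps. First we show that the forbidden directions can be prescribed by adding subspaces to a model. Then we choose them so that they impose the inequalities $N(A_iu)\le N(u)$ on the restriction $N$ of the regularizer to one subspace, for given matrices $A_i$.

\subsection{Prescribing the forbidden directions}

\begin{definition}[Admissible pair.]
Let $\delta\in(0,1)$ be rational and $c:=\sqrt{2\delta/(1+\delta)}$. Let $\Sigma_0$ be a finite rational model in $\sH_0=\bR^d$. Let $\Gamma\subset\sH_0$ be a rational polyhedral cone that has nonempty interior and contains no line. The pair $(\Sigma_0,\Gamma)$ is \textbf{$\delta$-admissible} if
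\begin{equation}\label{eq:angle}
|\ip hu|<c\|h\|\|u\|\qquad\text{for all nonzero }h\in\Gamma,\ u\in\Sigma_0-\Sigma_0.
\end{equation}
\end{definition}

\begin{proposition}[Realization of a cone of forbidden directions.]\label{prop:pad}
From a $\delta$-admissible pair one can compute a finite rational model $\Sigma\supset\Sigma_0$ in $\sH=\sH_0\oplus\bR^{10d}$ with the following properties, where $\varphi^\bullet$ and $Z^\bullet_\delta$ refer to $\Sigma$.
\begin{enumerate}
\item We have $\varphi^{\nec}\le\delta$ on $\Gamma\setminus\{0\}$, and $\inte\Gamma\subset Z^{\nec}_\delta$, the interior being taken in $\sH_0$.
\item Every seminorm on $\sH_0$ that is compliant with $\Gamma$ on $\Sigma_0$ extends to a seminorm on $\sH$ that is compliant with $Z^{\sh}_\delta$ on $\Sigma$. A norm extends to a norm.
\end{enumerate}
The number of added subspaces is bounded in terms of $\delta$, $d$ and the number of facets of $\Gamma$.
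\end{proposition}
\begin{proof}
See Appendix~\ref{app:pad}.
\end{proof}

The added subspaces come in nearly parallel pairs. Each pair lies far from $\sH_0$, which is why seminorms can be extended. Its sum, however, contains a subspace that we are free to choose, and the RIP on that subspace keeps $\ker M$ on one side of a facet of $\Gamma$. It is essential that the same $\delta$ appears in both items. In view of Theorem~\ref{th:approx}, an approximate statement could not lead to undecidability.

\subsection{From products of matrices to models}

Let $\sA=(A_1,\dots,A_r)$ be a family of nonnegative $k\times k$ matrices. It is \emph{product bounded} if the set of all finite products of its members, repetitions allowed, is bounded. It is \emph{irreducible} if $(I+\sum_iA_i)^{k-1}$ has positive entries. We call a seminorm $N$ on $\bR^k$ \emph{adapted} to $\sA$ if
\begin{equation}\label{eq:adapted}
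N(u)\le N(v)\ \text{ whenever }|u|\le|v|,\qquad N(A_iu)\le N(u)\ \text{ for all }u\ge0\text{ and all }i.
\end{equation}
If $\sA$ is product bounded, then $N(u)=\sup_P\|P|u|\|_1$ is an adapted norm, where $P$ ranges over the products and the identity.

\begin{proposition}[An admissible pair for a family of matrices.]\label{prop:ring}
From a rational $\delta\in(0,1)$ and a family $\sA$ of nonnegative rational matrices, one can compute a $\delta$-admissible pair $(\Sigma_0,\Gamma)$ such that:
\begin{enumerate}
\item No norm $q$ satisfies $q(x)<q(x+h)$ for all $x\in\Sigma_0$ and $h\in\Gamma\setminus\{0\}$.
\item Suppose that a nonzero seminorm $q$ is compliant with $\Gamma$ on $\Sigma_0$. If $q$ is a norm, or if $\sA$ is irreducible, then $\sA$ is product bounded.
\item If $\sA$ has a nonzero adapted seminorm, then some nonzero seminorm is compliant with $\Gamma$ on $\Sigma_0$. If $\sA$ has an adapted norm, then some norm is.
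\end{enumerate}
The dimension, the number of subspaces and the number of generators of $\Gamma$ are bounded in terms of $\delta$, $k$, $r$ and an upper bound on the entries of the $A_i$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:ring}.
\end{proof}

Here $\Sigma_0$ is a long ring of copies of $\bR^k$. Some generators of $\Gamma$ force a compliant seminorm to agree on the nonnegative vectors of all copies, and the others compare $A_iu$ with $u$. The length of the ring is what makes \eqref{eq:angle} possible for small $\delta$.

\begin{theorem}[Encoding of matrix products.]\label{th:encoding}
From a rational $\delta\in(0,1)$ and a family $\sA$ of nonnegative rational matrices, one can compute a finite rational model $\Sigma$ such that, for both compliance measures:
\begin{enumerate}
\item $\Delta^\bullet(\Sigma)\le\delta$, with equality if $\sA$ has a nonzero adapted seminorm.
\item Some $R\in\sC$ satisfies $\delta^\bullet_\Sigma(R)=\delta$ if and only if $\sA$ is product bounded. In this case $R$ can be taken to be a norm.
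\item If $\sA$ is irreducible and not product bounded, then $\Delta^\bullet(\Sigma)<\delta$.
\end{enumerate}
The dimension and the number of subspaces are bounded in terms of $\delta$, $k$, $r$ and an upper bound on the entries of the $A_i$.
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:pad} to the pair of Proposition~\ref{prop:ring}. The size bound follows because the number of facets of $\Gamma$ is bounded in terms of the number of its generators.

If $\Delta^\bullet(\Sigma)>\delta$, Theorem~\ref{th:construction} gives a norm with compliance $\delta'>\delta$. Since $\Gamma\setminus\{0\}\subset Z^\bullet_{\delta'}$, \eqref{eq:forbidden} contradicts Proposition~\ref{prop:ring}.1. An adapted nonzero seminorm (respectively norm) yields, through Propositions~\ref{prop:ring}.3 and~\ref{prop:pad}.2, a nonzero seminorm (respectively norm) compliant with $Z^{\sh}_\delta\supset Z^\bullet_\delta$. With Theorem~\ref{th:construction}, this proves item 1 and the ``if'' part of item 2.

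Conversely, suppose $\Delta^\bullet(\Sigma)=\delta$. Then $p_\delta\ne0$, and $p_\delta$ is a norm if the supremum is attained. Its restriction $q$ to $\sH_0$ is compliant with $\inte\Gamma$ on $\Sigma_0$, hence with $\Gamma$ by continuity. To see that $q\neq0$, take $h\in\inte\Gamma$. For all small $w\in\Sigma$ we have $h+w\in Z^\bullet_\delta$, so $p_\delta(w)=p_\delta(-w)\le p_\delta(h)$. As $\Sigma$ spans $\sH$, this gives $p_\delta(h)>0$. Proposition~\ref{prop:ring}.2 now proves the remaining claims.
\end{proof}

\subsection{Consequences}

\begin{theorem}[Optimal convex regularization is undecidable.]\label{th:main}
For each rational $\delta\in(0,1)$ there is an integer $n_\delta$ with the following property. No algorithm, given a finite rational model $\Sigma$ made of at most $n_\delta$ subspaces in dimension at most $n_\delta$, distinguishes between the two cases
\begin{itemize}
\item[(Y)] some norm $R$ satisfies $\delta^{\sh}_\Sigma(R)\ge\delta$;
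\item[(N)] $\sup_{R\in\sC}\delta^{\nec}_\Sigma(R)<\delta$.
\end{itemize}
In particular, for each of the two measures, it is undecidable whether $\Delta^\bullet(\Sigma)\ge\delta$, and it is undecidable whether some $R\in\sC$ satisfies $\delta^\bullet_\Sigma(R)\ge\delta$.
\end{theorem}
\begin{proof}
Consider an instance $(A_1,\dots,A_r,\pi,f,\tau)$ of the problem in Fact~\ref{fact:pfa}. We may assume $0\le\tau<1$. We delete the states that cannot be reached from the support of $\pi$, which keeps the matrices stochastic and does not change the answer. Following \cite{BT}, we add a matrix of rank one:
\[
w:=f+(1-\tau)\mathbf 1,\qquad A_0:=\pi w^{T},\qquad \sA:=(A_0,A_1,\dots,A_r).
\]
The entries of $w$ lie in $(0,2]$. Thus $A_0$ leads from every state to the whole support of $\pi$, and $\sA$ is irreducible.

For a product $P$ of $A_1,\dots,A_r$ we have $w^TP\pi=f^TP\pi+1-\tau$. If $f^TP\pi>\tau$ for some $P$, then $\pi$ is an eigenvector of $A_0P$ with an eigenvalue larger than $1$, and $\sA$ is not product bounded. Otherwise, a product containing $A_0$ has the form
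\[
P_0A_0P_1A_0\cdots A_0P_l=\Big(\prod_{j=1}^{l-1}w^TP_j\pi\Big)\,(P_0\pi)(w^TP_l)
\]
with stochastic $P_j$. Its entries are at most $2$, so $\sA$ is product bounded.

By Theorem~\ref{th:encoding}, the model associated with $\sA$ satisfies (N) in the first case and (Y) in the second. Its size is bounded in terms of $\delta$, because $k$ and $r$ are bounded and all entries are at most $2$.
\end{proof}

In \cite[Section 2.2]{TGV}, difficulties with the existence of a maximizer are anticipated when the normalized atoms do not form a compact set. They already occur for finite unions of subspaces.

\begin{corollary}[A model with no optimal regularizer.]\label{cor:nomax}
For each rational $\delta\in(0,1)$ there is a finite rational model such that, for both measures, $\Delta^\bullet(\Sigma)=\delta$ and $\delta^\bullet_\Sigma(R)<\delta$ for every $R\in\sC$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{th:encoding} to the single matrix $\operatorname{diag}(1,2)$. Its powers are unbounded, and $N(u)=|u_1|$ is adapted.
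\end{proof}

A function is \emph{semialgebraic} if its graph is defined by a Boolean combination of finitely many polynomial inequalities with real coefficients. By quantifier elimination, this includes every regularizer whose epigraph is a projection of the feasible set of a linear, second-order cone or semidefinite program.

\begin{corollary}[Optimal regularizers need not be semialgebraic.]\label{cor:nosa}
For each rational $\delta\in(0,1)$ there is a finite rational model such that, for both measures, the maximum of $\delta^\bullet_\Sigma$ over $\sC$ equals $\delta$ and is attained by a norm, but by no semialgebraic function.
\end{corollary}
\begin{proof}
Consider the models of case (Y) built in the proof of Theorem~\ref{th:main}. For each of them, both maxima equal $\delta$. Suppose that each has a semialgebraic $R\in\sC$ with $\delta^{\nec}_\Sigma(R)\ge\delta$.

Enumerate the Boolean combinations of polynomial inequalities with indeterminate coefficients. For each one, Fact~\ref{fact:tarski} decides whether some real values of the coefficients define the graph of such an $R$. This search halts exactly in case (Y). The search for a product $P$ with $f^TP\pi>\tau$ halts exactly in case (N). Running both would contradict Fact~\ref{fact:pfa}.

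Hence, for one of these models, every semialgebraic $R\in\sC$ satisfies $\delta^{\sh}_\Sigma(R)\le\delta^{\nec}_\Sigma(R)<\delta$.
\end{proof}

\section{Discussion and future work}

For the sharp and necessary RIP compliance measures, the optimal regularizer can be described for every model and approximated for every finite rational model, but its compliance cannot in general be compared with a given rational number. Theorems~\ref{th:approx} and~\ref{th:main} are compatible because the gap $\delta-\Delta^{\nec}(\Sigma)$ in case (N) has no computable positive lower bound. The joint spectral radius behaves in the same way \cite{BT,Jungers}. Since $\delta^{\nec}_\Sigma=(1+2B_\Sigma)^{-1}$ for the functional $B_\Sigma$ of \cite[Section 3.2]{TGV}, the exact minimization of $B_\Sigma$ proposed there is undecidable as well.

Our results do not exclude exact solutions for particular classes of models, as Corollary~\ref{cor:l1} shows. We do not know whether undecidability persists for unions of coordinate subspaces. We have not treated the measure $\delta^{\mathtt{suff}}_\Sigma$, nor the measures based on volumes or statistical dimensions. Finally, Theorem~\ref{th:approx} gives no bound on the number of facets of a nearly optimal norm. Such a bound, in terms of $\epsilon$ and of the geometry of the model, would be the next step towards a practical method.

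\appendix
\section{Appendices}

\subsection{Summary of results used in proofs}

\begin{fact}[From \cite{Tarski}.]\label{fact:tarski}
There is an algorithm that decides every first-order sentence over $(\bR,+,\times,<)$ with rational coefficients. A nonempty set defined by a first-order formula with rational coefficients contains a point with algebraic coordinates, and such a point can be computed.
\end{fact}

\begin{fact}[Strict emptiness for probabilistic automata, from \cite{BC}.]\label{fact:pfa}
There are integers $k,r$ for which the following problem is undecidable. The input consists of rational column-stochastic $k\times k$ matrices $A_1,\dots,A_r$, a rational probability vector $\pi$, a vector $f\in\{0,1\}^k$ and a rational $\tau$. The question is whether $f^TP\pi>\tau$ for some finite, possibly empty, product $P$ of the $A_i$.
\end{fact}

Below we repeatedly choose rational objects subject to first-order conditions. Once their existence is proved, they can be computed by enumeration and Fact~\ref{fact:tarski}.

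\subsection{Proofs for Section~\ref{sec:construction}}\label{app:construction}

\begin{proof}[Proof of Lemma~\ref{lem:open}]
The supremum and the infimum of $\|Mu\|$ over unit secants are Lipschitz functions of $M$. The supremum is positive for $M\ne0$, since $\Sigma$ spans $\sH$. Hence $\delta_\Sigma$ is continuous on nonzero $n\times n$ matrices, and $\varphi^{\nec}$ is continuous.

Let $z,z'\in S(1)$, and let $Mz=0$ with $\|M\|=1$. The matrix $M(I-\Pi_{z'})$ vanishes at $z'$, and its distance to $M$ is $\|Mz'\|\le\|z-z'\|$. Since $\delta_\Sigma$ is uniformly continuous on $\{1/2\le\|M\|\le2\}$, the function $\varphi^{\sh}$ is continuous too.

Thus $Z^\bullet_\delta$ is open and contains the compact set $\{\varphi^\bullet\le\delta'\}\cap S(1)$. The second claim follows by scaling.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:construction}]
Write $p=p_\delta$ and $Z=Z^\bullet_\delta$. Let $x\in\Sigma$ and $z\in Z$. If $p(x+z)<1$, then $x+z\in K_\delta$, so $x\in K_\delta$ and $p(x)\le1$. By homogeneity, $p$ is compliant.

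If $q$ is a finite convex function compliant with $Z$, induction on $j$ in \eqref{eq:hull} gives
\begin{equation}\label{eq:supK}
\sup_{K_\delta}q=\sup_{K^0_\delta}q<\infty.
\end{equation}

\textbf{Item 1.} A function $R\in\sC$ with compliance at least $\delta$ is compliant with $Z$ by \eqref{eq:forbidden}. If any coercive convex function is compliant, then $K_\delta$ is bounded by \eqref{eq:supK}, so $p$ is a compliant norm.

It remains to show that every compliant norm $q$ satisfies the strict inequality in \eqref{eq:forbidden}. Let $x\in\Sigma$ and $z\in Z$. We have $x+z\ne0$, since otherwise $q(x)\le0$ and $z=-x=0$. As $Z$ is open, $z-\theta(x+z)\in Z$ for small $\theta>0$. Therefore $q(x)\le(1-\theta)q(x+z)<q(x+z)$.

\textbf{Item 2.} Suppose $\Delta^\bullet(\Sigma)\ge\delta$, and let $\delta_j<\delta$ increase to $\delta$. By item 1, there are norms $q_j$ compliant with $Z^\bullet_{\delta_j}$. We normalize them by $\max_{S(1)}q_j=1$. They are $1$-Lipschitz, so a subsequence converges locally uniformly to a nonzero seminorm. This limit is compliant with $Z=\bigcup_jZ^\bullet_{\delta_j}$.

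If a nonzero seminorm is compliant, then $K_\delta\ne\sH$ by \eqref{eq:supK}, so $p\ne0$.

Finally, suppose $p\ne0$. Fix $\delta'<\delta$ and take $\rho$ from Lemma~\ref{lem:open}. The numbers
\[
\alpha:=\sup_{\Sigma\cap S(1)}p,\qquad \beta:=\min_{(\ker p)^\perp\cap S(1)}p
\]
are positive. Let $x\in\Sigma$ and $z\in Z^\bullet_{\delta'}$.
\begin{itemize}
\item Suppose $p(x)=0$. For $w\in\Sigma$ with $\|w\|\le\rho\|z\|$, compliance at $-w$ in the direction $z+w$ gives $p(w)\le p(z)$. Hence $p(x+z)=p(z)\ge\alpha\rho\|z\|$.
\item Suppose $p(x)>0$, and let $v$ be the projection of $x+z$ onto $(\ker p)^\perp$. For $\|w\|\le\rho\|z\|$ we have $p(x)\le p(x+z+w)=p(v+w)$. The choice $w=-v$ is therefore impossible, so $\|v\|>\rho\|z\|$. The choice $w=-\rho\|z\|v/\|v\|$ then gives $p(x)\le p(x+z)-\beta\rho\|z\|$.
\end{itemize}
This proves \eqref{eq:slope} with $\sigma=\rho\min(\alpha,\beta)$. For $0<\theta<\sigma$, the norm $p+\theta\|\cdot\|$ satisfies \eqref{eq:forbidden} at level $\delta'$. Hence $\Delta^\bullet(\Sigma)\ge\delta$.
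\end{proof}

\subsection{Proofs for Section~\ref{sec:approx}}\label{app:approx}

\begin{proof}[Proof of Lemma~\ref{lem:polytope}]
We use induction on $\dim B$, for all $\sV$, $\sigma$ and $\theta$ at once. If $B$ is a point, take $Q=B$.

Otherwise, let $U$ be the linear space parallel to $\aff(B)$. All sets below lie in $\aff(B)$, so their support functions satisfy $h(v+u)=h(v)+h_B(u)$ for $u\in U^\perp$. We may thus replace each $V\in\sV$ by $V+U^\perp$. Then $P_UV\subset V$.

Set $\vartheta=\theta/3$ and $B':=B+\vartheta(B(1)\cap U)$. This set has slope $\sigma-\vartheta$ on $\sV$. For a unit vector $x\in U$, let $F_x$ be the face of $B'$ on which $\ip x\cdot$ is maximal, and let $\sV_x:=\{V\in\sV:x\in V\}$. We have $\dim F_x<\dim B$ and
\[
h_{F_x}(v)=\lim_{\lambda\to\infty}\big(h_{B'}(\lambda x+v)-\lambda h_{B'}(x)\big).
\]
Therefore $F_x$ has slope $\sigma-\vartheta$ on $\sV_x$. Since $F_x\subset B+\vartheta x$, every unit vector $x'\in U$ satisfies
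\begin{equation}\label{eq:face}
h_{F_x}(x')\le h_{B'}(x')-\vartheta(1-\ip x{x'}).
\end{equation}

Let $X_x$ be the set of unit vectors of $U$ that belong to some $V\in\sV\setminus\sV_x$. It is compact and does not contain $x$. We can thus choose $0<\tau_x\le\vartheta$ with $2\tau_x\le\vartheta(1-\ip x{x'})$ for all $x'\in X_x$. Apply the induction hypothesis to $F_x$ and $\sV_x$ with accuracy $\tau_x$, and translate the resulting polytope by $\tau_xx$. We obtain a polytope $Q_x\subset(B+\theta B(1))\cap\aff(B)$ with slope $\sigma-\theta$ on $\sV_x$.

Consider the relatively open set
\[
O_x:=\{x'\in U\cap S(1):\ h_{Q_x}(x')>h_{B'}(x')\}.
\]
It contains $x$, because $h_{Q_x}(x)=h_{B'}(x)+\tau_x$. It is disjoint from $X_x$, by \eqref{eq:face} and $h_{Q_x}(x')\le h_{F_x}(x')+2\tau_x$. Finitely many of the $O_x$ cover $U\cap S(1)$. Let $Q$ be the convex hull of the corresponding $Q_x$. Then $h_Q\ge h_{B'}$, so $Q\supset B$.

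To check the slope, let $v\in V\in\sV$ and $z\in Z$. If $P_Uv=0$, then
\[
h_Q(v+z)-h_Q(v)=h_Q(z)\ge h_B(z)\ge\sigma\|z\|.
\]
Otherwise, take one of the selected $x$ with $h_{Q_x}(v)=h_Q(v)$. The unit vector $P_Uv/\|P_Uv\|\in V$ belongs to $O_x$, hence not to $X_x$. So $V\in\sV_x$, and
\[
h_Q(v+z)\ge h_{Q_x}(v+z)\ge h_Q(v)+(\sigma-\theta)\|z\|.\qedhere
\]
\end{proof}

\subsection{Proofs for Section~\ref{sec:undec}}

\subsubsection{Proof of Proposition~\ref{prop:pad}}\label{app:pad}

Let $E=\bR^{10d}$. We write elements of $\sH=\sH_0\oplus E$ as $h+e$, and we denote the two orthogonal projections by $P_0$ and $P_E$. Set
\[
s:=\sqrt{1-c^2}=\sqrt{\frac{1-\delta}{1+\delta}},\qquad t:=\frac sc,\qquad \kappa:=\frac{ts^2}{20d},\qquad \Lambda:=\frac4t.
\]
The number $1+t^2=1/c^2$ is rational, and $\delta_\Sigma(M)<\delta$ is equivalent to $\gamma_\Sigma(M)<1/s^2$.

Write $\Gamma=\{h:\ip{a_i}h\ge0\text{ for all }i\}$, with one nonzero rational $a_i$ per facet and $\|a_i\|\le1$. Since $\Gamma$ contains no line, there is a rational $b\in\sH_0$ with $\|b\|\le1$ and $b_0:=\min_{h\in\Gamma\cap S(1)}\ip bh>0$. Since $\Sigma_0$ spans $\sH_0$, there is $\kappa_0$ such that every unit vector of $\sH_0$ is a sum of $d$ elements of $\Sigma_0$ of total length at most $\kappa_0$.

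\medskip\noindent\textbf{Step 1: subspaces that will consist of secants.}
Let $\mathcal O$ be the finite set of linear maps $\bR^{4d}\to E$ that send the canonical basis vectors to distinct canonical basis vectors, with arbitrary signs. By matching the largest entries and aligning all signs, we get
\begin{equation}\label{eq:O}
\max_{O\in\mathcal O}\ip{Ow}g\ge\|w\|_\infty\|g\|_\infty\ge\frac{\|w\|\|g\|}{10d}\qquad(w\in\bR^{4d},\ g\in E).
\end{equation}
Let $D:=\{u\in\sH:\|P_Eu\|\ge t\|P_0u\|\}$. Choose a finite set $\mathcal N$ of rational lines, spanned by vectors with $\|P_Eu\|>t\|P_0u\|$, such that each $u\in D$ is within $\zeta\|u\|$ of one of them, where $\zeta:=\kappa c^2/10$. Its cardinality depends only on $d$ and $\delta$.

Let $n_1:=2+2|\mathcal N|+4|\mathcal O|n_\Gamma$, where $n_\Gamma$ is the number of facets. This will be the number of added subspaces. Fix a rational $\varepsilon$ with
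\begin{equation}\label{eq:eps}
0<\varepsilon\le\min\Big\{b_0,\ \frac{t^2}4,\ \frac{c\kappa}{16},\ \frac{\kappa}{2\kappa_0\Lambda(n_1+1)}\Big\}.
\end{equation}
In particular $\varepsilon\le1$ and $\varepsilon<ct/2$.

The eigenvalues of the rational matrix $(1+t^2)I-(I-\varepsilon a_ib^T)^T(I-\varepsilon a_ib^T)$ are at least $t^2-3\varepsilon\ge t^2/4$. By a rational $LDL^T$ factorization and Lagrange's four-square theorem, this matrix equals $G_i^TG_i$ for a rational $4d\times d$ matrix $G_i$. For $O\in\mathcal O$, define maps from $\sH_0$ to $\sH$ by
\[
S_{i,O}h:=-\varepsilon\ip bh\,a_i+OG_ih,\qquad J_{i,O}h:=h+S_{i,O}h.
\]
By the choice of $G_i$,
\begin{equation}\label{eq:JS}
\|G_ih\|\ge\frac t2\|h\|,\qquad \|J_{i,O}h\|=\frac{\|h\|}c,\qquad \|S_{i,O}h\|^2=t^2\|h\|^2+2\varepsilon\ip{a_i}h\ip bh.
\end{equation}

Let $(W_\nu)$ be the list formed by the ranges of the $J_{i,O}$, the ranges of the $S_{i,O}$ and the lines of $\mathcal N$. We claim that for every unit $h\in\Gamma$,
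\begin{equation}\label{eq:PW}
\|P_{W_\nu}h\|\le c,\quad\text{with strict inequality if }h\in\inte\Gamma.
\end{equation}
A unit vector $u$ on a line of $\mathcal N$ has $\|P_0u\|<c$. A unit vector $u$ in the range of $S_{i,O}$ has $\|P_0u\|\le2\varepsilon/t<c$. For the range of $J_{i,O}$, we use that $cJ_{i,O}$ is an isometry:
\[
\|P_{W_\nu}h\|^2=c^2\|J_{i,O}^Th\|^2=c^2\|h-\varepsilon\ip{a_i}h\,b\|^2
\le c^2\big(1-\varepsilon\ip{a_i}h(2\ip bh-\varepsilon)\big).
\]
Since $\varepsilon\le b_0$, this proves \eqref{eq:PW}. Note also that $\|P_0u\|\le\Lambda\|P_Eu\|$ for all $u\in W_\nu$.

\medskip\noindent\textbf{Step 2: the model.}
Split $E=E_1\oplus E_2$ into coordinate subspaces of dimension $5d$. Choose successively rational subspaces $V_\nu\subset E$, orthogonal to $P_EW_\nu$, with $\dim V_\nu=\dim W_\nu$, that intersect $E_1$, $E_2$ and each other trivially. A generic choice works. Indeed, we need a subspace of dimension at most $d$, inside a space of dimension at least $6d$, that avoids finitely many subspaces of dimension at most $5d$.

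Take rational isomorphisms $U_\nu:V_\nu\to W_\nu$. For a small rational $\eta>0$, put $V'_\nu:=\{v+\eta U_\nu v:v\in V_\nu\}$. Let $\sV$ be the list of the $n_1$ subspaces $E_1$, $E_2$, $V_\nu$, $V'_\nu$, and define
\[
\Sigma:=\Sigma_0\cup\bigcup_{V\in\sV}V.
\]
The secant set is the union of the sums $V+\tilde V$ of two subspaces of $\Sigma$. We have $E_1+E_2=E$ and $V_\nu+V'_\nu=V_\nu\oplus W_\nu$, and this last sum is orthogonal. In particular, $E$ and all $W_\nu$ consist of secants. We choose $\eta$ so that:
\begin{itemize}
\item[(a)] For all subspaces $V,\tilde V$ of $\Sigma$ and all unit $h\in\Gamma$, $\|P_{V+\tilde V}h\|\le c$, strictly if $h\in\inte\Gamma$.
\item[(b)] For all $V,\tilde V\in\sV$ and $u\in V+\tilde V$, $\|P_0u\|\le\Lambda\|P_Eu\|$.
\end{itemize}
If $V,\tilde V\in\{V_\nu,V'_\nu\}$ for one $\nu$, both properties follow from Step 1 for every $\eta$, because $V_\nu$ is orthogonal to $\sH_0$ and to $P_EW_\nu$. For any other pair, the sum either does not depend on $\eta$ or converges as $\eta\to0$ to the direct sum of the two limit subspaces. In the limit it is a subspace of $E$, a subspace of $\Sigma_0-\Sigma_0$, or the sum of a subspace of $E$ and a subspace of $\Sigma_0$. The first case occurs whenever $V,\tilde V\in\sV$. By \eqref{eq:angle} and the compactness of $\Gamma\cap S(1)$, (a) and (b) hold for all small $\eta$.

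For unit $h\in\Gamma$ and a unit secant $u$, (a) gives $s^2\le\|(I-\Pi_h)u\|^2\le1$. The first inequality is strict, uniformly in $u$, if $h\in\inte\Gamma$. This proves item 1.

\medskip\noindent\textbf{Step 3: location of the forbidden directions.}
Let $z=h+e\in Z^{\sh}_\delta$. We show that, after possibly changing the sign of $z$,
\begin{equation}\label{eq:locate}
h\in\inte\Gamma,\qquad \|e\|\le\frac{2\varepsilon}\kappa\dist(h,\partial\Gamma).
\end{equation}
After rescaling, there is an operator $M$ with $Mz=0$ and
\begin{equation}\label{eq:rip}
s\|u\|<\|Mu\|\le\|u\|\qquad\text{for all nonzero secants }u.
\end{equation}
Since $E$ consists of secants, $h\ne0$, and we normalize $\|h\|=1$. For $v\in\sH_0$, writing $v=J_{i,O}v-S_{i,O}v$ gives $\|Mv\|\le(2/c+1)\|v\|$. Hence $\|M\|\le4/c$.

We first show that $e$ is small. Approximating $u\in D$ by a vector on a line of $\mathcal N$, we get
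\[
\|Mu\|\ge\big(s(1-\zeta)-4\zeta/c\big)\|u\|\ge(s-5\zeta/c)\|u\|=c\,(t-\kappa/2)\|u\|.
\]
As $\kappa<t$, we have $z\notin D$, that is, $\|e\|<t$. If $e\ne0$, the vector $u=h+te/\|e\|$ lies in $D$ and has norm $1/c$. Since $u-z\in E$,
\[
t-\kappa/2\le\|Mu\|=\|M(u-z)\|\le t-\|e\|.
\]
Thus $\|e\|\le\kappa/2$ in all cases.

Now fix $i$ and let $g:=P_EM^TMe$. From $\ip ge=\|Me\|^2\ge s^2\|e\|^2$ we get $\|g\|\ge s^2\|e\|$. By \eqref{eq:O} and \eqref{eq:JS}, there is $O\in\mathcal O$ with
\[
\ip{MOG_ih}{Me}=\ip{OG_ih}g\ge\kappa\|e\|.
\]
Write $S=S_{i,O}$ and $J=J_{i,O}$. Then $\ip{MSh}{Me}\ge(\kappa-4\varepsilon/c)\|e\|\ge\frac34\kappa\|e\|$. The vectors $Jh$, $Sh$ and $e$ are secants, and $MJh=MSh-Me$ because $Mh=-Me$. By \eqref{eq:JS} and \eqref{eq:rip},
\begin{align*}
t^2=s^2\|Jh\|^2<\|MSh-Me\|^2
&\le\|Sh\|^2-\tfrac32\kappa\|e\|+\|e\|^2\\
&\le t^2+2\varepsilon\ip{a_i}h\ip bh-\kappa\|e\|.
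\end{align*}
So $\kappa\|e\|<2\varepsilon\ip{a_i}h\ip bh$ for every $i$. In particular $\ip bh\neq0$, and we choose the sign of $z$ so that $0<\ip bh\le1$. Then all $\ip{a_i}h$ are positive, and $\min_i\ip{a_i}h\le\dist(h,\partial\Gamma)$ because $\|a_i\|\le1$. This proves \eqref{eq:locate}.

\medskip\noindent\textbf{Step 4: extension of seminorms.}
Let $q$ be a seminorm on $\sH_0$ compliant with $\Gamma$ on $\Sigma_0$. If $q=0$ there is nothing to prove, so we normalize $\max_{\sH_0\cap S(1)}q=1$. Let $h\in\Gamma$, and let $w\in\Sigma_0$ with $\|w\|\le\dist(h,\partial\Gamma)$. Compliance at $-w$ in the direction $h+w$ gives $q(w)\le q(h)$. By the definition of $\kappa_0$,
\begin{equation}\label{eq:depth}
q(h)\ge\dist(h,\partial\Gamma)/\kappa_0.
\end{equation}

For $V\in\sV$, let $Y_V:=P_EV$. By (b), $P_E$ is injective on $V$. For $e\in E$, there is thus a unique $\Phi_Ve\in\sH_0$ with $\Phi_Ve+P_{Y_V}e\in V$. The map $\Phi_V$ is linear. Property (b) gives $\|\Phi_V\|\le\Lambda$ and
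\begin{equation}\label{eq:Phi}
\|h'-\Phi_Ve'\|\le\Lambda\dist(e',Y_V)\qquad\text{whenever }h'+e'\in\tilde V\in\sV.
\end{equation}
Define
\[
R_V(h+e):=q(h-\Phi_Ve)+\Lambda\|e\|+\Lambda\sum_{\tilde V\in\sV\setminus\{V\}}\dist(e,Y_{\tilde V}),
\qquad R:=\max_{V\in\sV}R_V.
\]
Then $R$ is a seminorm that extends $q$, and it is a norm if $q$ is a norm. Moreover $R(h+e)\ge q(h)$.

Let $x\in\Sigma$ and $z=h+e\in Z^{\sh}_\delta$. Since $R$ is even and $\Sigma=-\Sigma$, we may assume \eqref{eq:locate}. If $x\in\Sigma_0$, then $R(x+z)\ge q(x+h)\ge q(x)=R(x)$.

Suppose now that $x=h'+e'\in V\in\sV$. Then $h'=\Phi_Ve'$ and $\dist(e',Y_V)=0$, so
\[
R_V(x)=\Lambda\|e'\|+\Lambda\sum_{\tilde V\in\sV}\dist(e',Y_{\tilde V}).
\]
By \eqref{eq:Phi}, no $R_{\tilde V}(x)$ is larger, so $R(x)=R_V(x)$. Each of the $n_1+1$ terms of $R_V$ is $\Lambda$-Lipschitz in the $E$-component. Therefore
\[
R(x+z)\ge R_V(x+z)\ge R(x)+q(h)-\Lambda(n_1+1)\|e\|\ge R(x),
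\]
where the last inequality uses \eqref{eq:depth}, \eqref{eq:locate} and \eqref{eq:eps}. This proves item 2. \qed

\subsubsection{Proof of Proposition~\ref{prop:ring}}\label{app:ring}

Let $\beta\ge1$ bound the operator norms of the $A_i$. Let $\ell$ be a large integer, to be chosen below, and $T:=40r\ell+1$. We index $T$ blocks of size $k$ by $j\in\mathbb Z/T\mathbb Z$. Let $X:=(\bR^k)^T$, let $\iota_j:\bR^k\to X$ be the inclusion of block $j$, and let $\Sigma_X:=\bigcup_j\iota_j(\bR^k)$.

The $4r$ positions $0,10\ell,\dots,10(4r-1)\ell$ are called \emph{marks}. Their mutual cyclic distances are at least $10\ell$. We give four marks to each matrix $A_i$: a \emph{target} $j(i,0)$ and three \emph{sources} $j(i,1),j(i,2),j(i,3)$. For $\xi=(\lambda,\mu)\in(\bR^k)^T\times(\bR^k)^r$, put
\begin{equation}\label{eq:L}
\sL\xi:=\sum_j(\iota_{j-1}+2\iota_j+\iota_{j+1})\lambda_j
+\sum_{i=1}^r\big(3\,\iota_{j(i,0)}A_i+\iota_{j(i,1)}+\iota_{j(i,2)}+\iota_{j(i,3)}\big)\mu_i,
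\end{equation}
and let $\Gamma_X:=\{\sL\xi:\xi\ge0\}$.

This rational polyhedral cone has $k(T+r)$ generators. It lies in the nonnegative orthant, so it contains no line. The map $\lambda\mapsto\sL(\lambda,0)$ has eigenvalues $2+2\cos(2\pi j/T)$, which are nonzero because $T$ is odd. Hence $\sL$ is onto, and $(u,\dots,u)\in\inte\Gamma_X$ whenever $u$ has positive entries. Since all terms of \eqref{eq:L} are nonnegative for $\xi\ge0$, we also have
\begin{equation}\label{eq:pos}
\|\xi\|\le\|\sL\xi\|\qquad(\xi\ge0).
\end{equation}
In contrast, secants can only be represented with large coefficients.

\begin{lemma}\label{lem:ring}
There is an absolute constant $C_0$ such that $\|\sL\xi\|\le C_0\beta\ell^{-1/2}\|\xi\|$ whenever $\sL\xi\in\Sigma_X-\Sigma_X$.
\end{lemma}
\begin{proof}
Let $\|\xi\|=1$, and let $v=\sL\xi$ vanish outside two distinct positions $j_1,j_2$. Denote by $m$ the second sum in \eqref{eq:L}, which is supported on the marks. Extend $\lambda$, $v$ and $m$ periodically to $\mathbb Z$, and set $\psi_j:=(-1)^j\lambda_j$. Then
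\[
\psi_{j-1}-2\psi_j+\psi_{j+1}=(-1)^{j+1}(v_j-m_j).
\]
We use the following elementary bound, in which all implied constants are absolute. An affine $\bR^k$-valued sequence on $\ell+1$ consecutive integers, with $\ell^2$-norm $a$, has terms of norm $O(a\ell^{-1/2})$, and hence a slope of norm $O(a\ell^{-3/2})$.

For each $i$, one of the three sources is at distance more than $\ell$ from both $j_1$ and $j_2$. The sequence $\psi$ is affine on the interval of length $\ell$ on either side of that source, and its change of slope there is $\pm\mu_i$. Hence $\|\mu_i\|=O(\ell^{-3/2})$, and $\|m_j\|=O(\beta\ell^{-3/2})$ for all $j$.

The positions $j_1,j_2$ cut the ring into two closed arcs. An interval of length at most $\ell$ inside one arc contains at most one mark. On such an interval, $\psi$ therefore differs from an affine sequence by $O(\beta\ell^{-1/2})$ at each point. If the length is exactly $\ell$, this affine sequence has $\ell^2$-norm $O(\beta)$, so $\|\psi_j\|=O(\beta\ell^{-1/2})$ on the interval.

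This bound thus holds throughout any arc of length at least $\ell$. One of the two arcs is that long, so the bound holds at $j_1$ and $j_2$. If the other arc is shorter than $\ell$, then $\psi$ is affine on it up to $O(\beta\ell^{-1/2})$, and the bound extends from its endpoints. We conclude that $\|\lambda_j\|=O(\beta\ell^{-1/2})$ for all $j$. The lemma follows from $v_j=\lambda_{j-1}+2\lambda_j+\lambda_{j+1}+m_j$.
\end{proof}

\noindent\textbf{Admissibility.}
Choose $\ell$ so large that $\theta:=(C_0\beta\ell^{-1/2})^{1/2}<c/2$. It depends only on $\beta$ and $\delta$. Let $\|v\|_\sL:=\min\{\|\xi\|:\sL\xi=v\}$, which is the Euclidean norm associated with $(\sL\sL^T)^{-1}$. By \eqref{eq:pos} and Lemma~\ref{lem:ring},
\[
\|h\|_\sL\le\|h\|\quad(h\in\Gamma_X),\qquad \|u\|\le\theta^2\|u\|_\sL\quad(u\in\Sigma_X-\Sigma_X).
\]
Consider the inner product $\ip\cdot\cdot_\star:=\ip\cdot\cdot+\theta^2\ip\cdot\cdot_\sL$. For such $h$ and $u$,
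\[
|\ip hu_\star|\le\|h\|\|u\|+\theta^2\|h\|_\sL\|u\|_\sL\le2\theta^2\|h\|\|u\|_\sL\le2\theta\|h\|_\star\|u\|_\star.
\]
If $F$ is the square root of the Gram matrix of $\ip\cdot\cdot_\star$, the pair $(F\Sigma_X,F\Gamma_X)$ satisfies \eqref{eq:angle}. By compactness, this remains true for all nearby matrices. We fix a rational invertible $F$ with this property, and set $\Sigma_0:=F\Sigma_X$, $\Gamma:=F\Gamma_X$ and $d:=kT$. Items 1 to 3 are invariant under linear isomorphisms, so we prove them for $(\Sigma_X,\Gamma_X)$.

\medskip\noindent\textbf{Items 1 and 2.}
Let $q$ be a seminorm compliant with $\Gamma_X$ on $\Sigma_X$. Put $N_j:=q\circ\iota_j$ and let $u\ge0$. Taking $x=-2\iota_ju$ and $h=(\iota_{j-1}+2\iota_j+\iota_{j+1})u$, we obtain
\[
2N_j(u)=q(x)\le q(x+h)\le N_{j-1}(u)+N_{j+1}(u).
\]
Summing over $j$ shows that all these inequalities are equalities. This proves item 1. It also shows that $j\mapsto N_j(u)$ is affine and periodic, so $N_j(u)=N_0(u)$ for all $j$.

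Next take $x=-3\iota_{j(i,0)}A_iu$, and let $h$ be the $i$-th term of the second sum in \eqref{eq:L} with $\mu_i=u$. Since $A_iu\ge0$, we get
\begin{equation}\label{eq:extremal}
N_0(A_iu)\le N_0(u)\qquad(u\ge0).
\end{equation}
Suppose that $N_0(u)>0$ for all nonzero $u\ge0$. Then $N_0$ is equivalent to $\|\cdot\|_1$ on the nonnegative orthant, and \eqref{eq:extremal} bounds the columns of all products. This covers the case where $q$ is a norm.

Suppose instead that $q\ne0$ and that $\sA$ is irreducible. If $u$ has positive entries, then $h=(u,\dots,u)\in\inte\Gamma_X$. As before, $q(h)\ge q(w)$ for all small $w\in\Sigma_X$, so $0<q(h)\le TN_0(u)$. For any nonzero $u\ge0$, the vector $u':=(I+\sum_iA_i)^{k-1}u$ has positive entries. By \eqref{eq:extremal}, $0<N_0(u')\le(1+r)^{k-1}N_0(u)$. We are back in the previous case, and item 2 follows.

\medskip\noindent\textbf{Item 3.}
Let $N$ be adapted to $\sA$, and put $q(v):=\sum_jN(v_j)$. This seminorm is nonzero if $N$ is, and it is a norm if $N$ is. Let $h=\sL(\lambda,\mu)$ with $\lambda,\mu\ge0$. We claim that
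\begin{equation}\label{eq:nsp}
N(h_j)\le\sum_{l\ne j}N(h_l)\qquad\text{for every }j.
\end{equation}
The contribution of the first sum of \eqref{eq:L} to $h_j$ satisfies
\[
\lambda_{j-1}+2\lambda_j+\lambda_{j+1}\le(2\lambda_{j-1}+\lambda_j)+(\lambda_j+2\lambda_{j+1})\le h_{j-1}+h_{j+1}.
\]
If $j$ is a source of $A_i$, there is a further contribution $\mu_i$, which is at most $h_l$ for another source $l$ of $A_i$. If $j$ is the target of $A_i$, the further contribution is
\[
3A_i\mu_i\le A_i\big(h_{j(i,1)}+h_{j(i,2)}+h_{j(i,3)}\big).
\]
In each case, the positions on the right-hand sides differ from each other and from $j$, since no two marks are adjacent. So \eqref{eq:nsp} follows from \eqref{eq:adapted}.

Finally, for $x\in\iota_j(\bR^k)$, the triangle inequality and \eqref{eq:nsp} give
\[
q(x+h)-q(x)\ge\sum_{l\ne j}N(h_l)-N(h_j)\ge0.
\]
Thus $q$ is compliant with $\Gamma_X$ on $\Sigma_X$. \qed

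\end{document}
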